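# The semiparametric Bernstein–von Mises theorem for Gaussian process priors: exact conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the marginal posterior of a real parameter θ when a nuisance function f has a Gaussian process prior. Under a local quadratic expansion of the likelihood, the rate condition linking the prior to the least favorable direction in Castillo's theorem can be removed: the Bernstein–von Mises theorem holds if and only if an explicit sequence tends to zero. For a class of nonlinear models with concave log-likelihood, the expansion can be removed too. The marginal posterior is then asymptotically normal with the efficient variance for every Gaussian prior with full support and every continuous true function. Under a further condition we compute its center, in a range where the nuisance contracts more slowly than $n^{-1/4}$. In Cox's model we determine, up to its boundary, the region of smoothness in which the theorem holds for Riemann–Liouville priors. In partially linear logistic regression, Brownian motion produces an explicit nonzero bias even when the truth is smooth.

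**Keywords** Bernstein–von Mises theorem, Gaussian process priors, Posterior bias, Cox's model, Partially linear models

**Mathematics Subject Classification** 62G20 · 62F15

A semiparametric Bernstein–von Mises (BVM) theorem says that the marginal posterior of the parameter of interest is close to a normal law, centered at an efficient estimator and with the efficient variance. For Gaussian priors on the nuisance, the basic result is Theorem 2 of Castillo [5]. It assumes that the posterior contracts at a rate $\varepsilon_n$ and that a quadratic expansion of the likelihood holds uniformly at that scale. It also assumes $\sqrt n\varepsilon_n\rho_n\to0$, where $\rho_n$ is the rate at which the prior approximates the least favorable direction. In nonlinear models the expansion usually requires $\varepsilon_n=o(n^{-1/4})$.

Other sufficient conditions have been given by Bickel and Kleijn [2], Castillo and Rousseau [7], and Ghosal and van der Vaart [10, Section 12.3]; see [9, 15] for recent versions. They combine a likelihood expansion with a stability property of the prior or of the integrated likelihood. Rosa [18] replaces the stability property by a divergence condition, in models of finite and growing dimension. When such conditions fail, the bias has been identified in particular problems: curve alignment [6], and functionals in white noise and histogram models [7, 18]. For posteriors in growing dimension, see [12, 17, 20, 22].

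Our aim is to describe the marginal posterior whether or not the BVM theorem holds, and so to obtain necessary and sufficient conditions. Theorem 1 does this in the framework of [5], without the condition $\sqrt n\varepsilon_n\rho_n\to0$. Theorems 2 and 3 concern a class that contains Cox's model and generalized partially linear models, and they make no assumption on the posterior. Theorem 2 proves normality and efficiency of the variance with no rate or smoothness condition. Theorem 3 computes the center. It allows arbitrarily slow contraction, and only asks that the pointwise width of the linearized posterior be $o(n^{-1/6})$, up to a logarithm, together with a boundedness condition.

Several tools come from elsewhere. The shift along an approximate least favorable direction is from [5], and regularized directions are familiar in penalized likelihood [8]. The lower bound on the curvature of a marginal is due to Brascamp and Lieb [3]. Expansion around the population penalized maximizer is used by Spokoiny [22], and comparison of measures by coupled diffusions appears for instance in [11]. One of our two bias terms is an infinite-dimensional analogue of the incidental parameter bias of integrated likelihoods [1].

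Section 1 contains the general theorems and Section 2 the applications. They are proved in Sections 3 and 4. Facts on Gaussian measures are collected in Section 5.

We write $m(\varphi)=\int\varphi\,dm$, and $\mathscr C^\beta$ for the Hölder space on $[0,1]$. The symbols $\mathbf E$, $o_P$ and $O_P$ refer to the true distribution. Constants in $\lesssim$ do not depend on $n$. A quantity *tends to zero under a posterior* if, for every $\epsilon>0$, the posterior probability that its modulus exceeds $\epsilon$ is $o_P(1)$.

## 1 Statement

### 1.1 Framework

The parameter is $(\theta,f)\in\Theta\times\mathbb B$, with $\Theta$ an open interval and $\mathbb B$ a separable Banach space. Its true value is $(\theta_0,f_0)$. The log-likelihood $\ell_n$ is finite and jointly measurable.

**Prior (P).** The parameters $\theta$ and $f$ are independent. The law of $\theta$ has a density $p$ that is positive and continuous at $\theta_0$. The law $\pi\neq\delta_0$ of $f$ is centered Gaussian, with reproducing kernel Hilbert space $\mathbb H$.

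Let $\Pi_\theta$ be the posterior of $f$ given $\theta$, with expectation $E_\theta$, and let
$$L_n(\theta)=\log\int e^{\ell_n(\theta,f)}d\pi(f).$$
Suppose that $\mathbb B$ maps linearly and continuously into a Hilbert space $(\mathscr G,\langle\cdot,\cdot\rangle,\|\cdot\|)$. Following [5], define $R_n$ by
$$\ell_n(\theta,f)-\ell_n(\theta_0,f_0)=-\frac n2\Big\{\tilde I(\theta-\theta_0)^2+\|f-f_0+(\theta-\theta_0)\gamma\|^2\Big\}+\sqrt nW_n(\theta-\theta_0,f-f_0)+R_n(\theta,f).\tag{1}$$
Here $\gamma\in\mathscr G$ is the least favorable direction and $\tilde I>0$ the efficient information. The random map $W_n$ is linear, and $W_n(1,-\gamma)$ converges in law to $N(0,\tilde I)$. Put $\Delta_n=W_n(1,-\gamma)/\tilde I$ and $h=\sqrt n(\theta-\theta_0)$.

We call the posterior *normal with shift* $d_n$, where $d_n$ may be random, if
$$\big\|\Pi(h\in\cdot\mid X^{(n)})-N(\Delta_n+d_n,\tilde I^{-1})\big\|_{TV}=o_P(1).$$
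In that case the BVM theorem holds exactly when $d_n=o_P(1)$. If $d_n$ tends in probability to a constant $d$, the equal-tailed 95% credible interval has limiting coverage
$$\Phi(z_*-d\tilde I^{1/2})-\Phi(-z_*-d\tilde I^{1/2}),$$
where $\Phi$ is the standard normal distribution function and $z_*=\Phi^{-1}(0.975)$. If $|d_n|\to\infty$, the coverage tends to zero.

### 1.2 The case with a quadratic expansion

In this subsection $\pi$ may depend on $n$. Let $K$ be its covariance operator in $\mathscr G$, and set
$$e_n=(\mathrm{Id}+nK)^{-1}\gamma,\qquad \gamma_n=\gamma-e_n,\qquad b_n=\sqrt n\,\langle e_n,f_0\rangle .$$
The element $\gamma_n=nKe_n$ is identified with the minimizer over $q\in\mathbb H$ of $\|\gamma-q\|^2+\|q\|_{\mathbb H}^2/n$. The minimum equals $\langle e_n,\gamma\rangle$. Let
$$\Gamma_n(h,f)=R_n(\theta_0+h/\sqrt n,\ f-h\gamma_n/\sqrt n)-R_n(\theta_0,f).$$

**Local approximation (A).**

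1. $\langle e_n,\gamma\rangle\to0$ and $W_n(0,e_n)=o_P(1)$.
2. Both $\theta-\theta_0$ and $\Gamma_n(h,f+(\theta-\theta_0)\gamma_n)/(1+h^2)$ tend to zero under the full posterior.
3. For every fixed $h$, $\Gamma_n(h,f)$ tends to zero under $\Pi_{\theta_0}$.

**Theorem 1** *Assume* (P) *and* (A). *If $b_n$ is bounded, the posterior is normal with shift $b_n/\tilde I$. Along any subsequence on which $|b_n|\to\infty$, the posterior probability of $\{|h|\le T\}$ is $o_P(1)$ for every $T$. In particular, the BVM theorem holds if and only if $b_n\to0$.*

### 1.3 The case of a concave log-likelihood

Let $\mathscr X$ be a compact metric space, $\mathbb B=C(\mathscr X)$ and $\Theta=\mathbb R$. On $[-M,M]\times\mathscr X$ put $g(z,x)=\theta z+f(x)$, and let $g_0$ be its true value.

**Model (M).** The observations determine i.i.d. pairs $(N_i,A_i)$ of finite measures on $[-M,M]\times\mathscr X$. The $N_i$ may be signed. The $A_i$ are positive, with mass bounded by a constant. With $\mathbf N_n=\sum_{i\le n}N_i$ and $\mathbf A_n=\sum_{i\le n}A_i$,
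$$\ell_n(\theta,f)=\mathbf N_n(g)-\mathbf A_n(\psi(g)),$$
where $\psi\in C^4(\mathbb R)$, $\psi''>0$ and $|\psi'''|\lesssim\psi''$. Put
$$\bar A=\mathbf EA_1,\qquad \mu=\psi''(g_0)\bar A,\qquad \xi_i^0=N_i-\psi'(g_0)A_i .$$
For bounded measurable $\varphi$, the variable $\xi^0_1(\varphi)$ has mean zero and variance $\mu(\varphi^2)$. Let $\nu$ be the $x$-marginal of $\mu$, and let $\gamma(x)$ be the conditional mean of $z$ given $x$ under $\mu$. We assume $\tilde I=\mu((z-\gamma)^2)>0$.

This is the setting (1) with $\mathscr G=L^2(\nu)$ and $W_n(s,\varphi)=n^{-1/2}\xi^0(sz+\varphi)$, where $\xi^0=\sum_i\xi_i^0$. Partially linear logistic, Poisson and Gaussian regression correspond to $A_i=\delta_{(Z_i,X_i)}$ and $N_i=Y_iA_i$. Cox's model is described in Section 2.1.

**Support (P′).** The prior satisfies (P) and does not depend on $n$. The function $f_0$ lies in the support of $\pi$, and $\gamma$ lies in the closure of $\mathbb H$ in $L^2(\nu)$.

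The last two requirements are automatic if $\pi$ has full support in $C(\mathscr X)$.

**Theorem 2** *Under* (M) *and* (P′), *the posterior is normal with a shift $d_n$ that satisfies*
$$\Delta_n+d_n=(1+o_P(1))\,\frac{L_n'(\theta_0)}{\tilde I\sqrt n}.$$
*Hence the BVM theorem holds if and only if $n^{-1/2}L_n'(\theta_0)=W_n(1,-\gamma)+o_P(1)$.*

So in these models only the center can be wrong. To compute it, we expand around the maximizer $f_n^\circ$ over $\mathbb H$ of
$$f\mapsto\mathbf E\,\ell_n(\theta_0,f)-\tfrac12\|f\|_{\mathbb H}^2 .$$
This function is continuous and strongly concave, so $f_n^\circ$ exists and is unique. Put $g^\circ=\theta_0z+f_n^\circ$ and $\mu_n=\psi''(g^\circ)\bar A$. Let $\gamma_n^\circ$ minimize $n\mu_n((z-q)^2)+\|q\|^2_{\mathbb H}$ over $q\in\mathbb H$, and put $v_n=z-\gamma_n^\circ$. Let $k_n$ be the reproducing kernel of $\mathbb H$ for the norm
$$\|\varphi\|_n^2=n\mu_n(\varphi^2)+\|\varphi\|_{\mathbb H}^2 .$$
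Let $\xi_i$ and $\zeta_i$ be the random measures $N_i-\psi'(g^\circ)A_i$ and $v_n\psi''(g^\circ)A_i$, each minus its expectation. Define the deterministic quantities
$$\sigma_n^2(x)=k_n(x,x)+n\,\mathbf E\,\xi_1(k_n(x,\cdot))^2,$$
$$s_n=\sqrt n\,\bar A\big(z\{\psi'(g_0)-\psi'(g^\circ)\}\big),\qquad t_n=-\sqrt n\Big\{\tfrac12\bar A\big(v_n\psi'''(g^\circ)\sigma_n^2\big)+\mathbf E\iint k_n\,d\zeta_1d\xi_1\Big\}.$$
The term $s_n$ is the nonlinear form of $b_n$ and comes from smoothing. The term $t_n$ comes from the fluctuations of $f$. Their size is measured by
$$\kappa_n=\sup\{\|\varphi\|_\infty^2:\ n\|\varphi\|^2+\|\varphi\|_{\mathbb H}^2\le1\},\qquad\omega_n=(\kappa_n\log n)^{1/2}.$$

**Spread (S).**

1. The total variation of $N_1$ is bounded by a constant. The $\epsilon$-covering numbers of $\mathscr X$ for the canonical metric of $\pi$ grow at most polynomially in $1/\epsilon$.
2. $\omega_n=o(n^{-1/6})$.
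3. $\sup_n(\|f_n^\circ\|_\infty+\|\gamma_n^\circ\|_\infty)<\infty$.

**Theorem 3** *Under* (M), (P′) *and* (S), *the posterior is normal with shift*
$$d_n=(1+o_P(1))\,\frac{s_n+t_n}{\tilde I}+o_P(1),$$
*and $|t_n|\lesssim\sqrt n\,\kappa_n$. The BVM theorem holds if and only if $s_n+t_n\to0$.*

### 1.4 About conditions (A) and (S)

Condition (A) involves no sieve, contraction rate or prior mass bound. Parts 2 and 3 follow from conditions (C′) and (N′) of [5], imposed along our $\gamma_n$ and with the sign of the shift used in Section 3.2 of that paper. The first limit in part 1 follows from the approximation condition (3) of [5]. The second then holds whenever $\mathbf EW_n(0,e)^2\lesssim\|e\|^2$.

By the Cauchy–Schwarz inequality,
$$b_n^2\le\langle e_n,\gamma\rangle\,\inf_{q\in\mathbb H}\{n\|f_0-q\|^2+\|q\|_{\mathbb H}^2\}.$$
The condition $\sqrt n\varepsilon_n\rho_n\to0$ corresponds to this bound with the small ball exponent of the prior added to the last factor. Theorem 1 avoids both losses. For example, if $\pi$ is fixed and $f_0\in\mathbb H$, then $b_n\to0$ however slowly $\gamma$ is approximated. Or suppose that $K$ has eigenvalues $j^{-1-2\alpha}$, and that $f_0$ and $\gamma$ have Sobolev regularities $\beta,B\ge0$ in its eigenbasis. Then $b_n\to0$ whenever $\beta+B>\alpha+1/2$, with no separate restriction on $\alpha>0$ or $B$.

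Condition (S2) does not involve how well $f_0$ is approximated. It lets the effective dimension $nκ_n$ grow almost like $n^{2/3}$. For (S3), put
$$\rho_n(\varphi)=\inf_{q\in\mathbb H}\{\|\varphi-q\|_\infty+n^{-1/2}\|q\|_{\mathbb H}\},\qquad\bar\rho_n=\rho_n(f_0)+\rho_n(\gamma).$$

**Lemma 1** *Assume* (M), (P′) *and $n\kappa_n\bar\rho_n^2\to0$. Then* (S3) *holds, and*
$$\|f_n^\circ-f_0\|_\infty\to0,\qquad\|f_n^\circ-f_0\|+\|\gamma_n^\circ-\gamma\|\lesssim\bar\rho_n,\qquad|s_n|\lesssim\sqrt n\bar\rho_n^2 .$$

## 2 Applications

Take $\mathscr X=[0,1]$. The Riemann–Liouville prior of order $\alpha>0$ is the law of
$$f(x)=\int_0^x(x-u)^{\alpha-1/2}dW_u+\sum_{j=0}^{\lceil\alpha\rceil}G_jx^j,\tag{2}$$
where $W$ is Brownian motion and the $G_j$ are standard normal, all independent. In both models below, (S) holds for this prior if $\alpha>1/4$ and $f_0,\gamma$ have Hölder regularity larger than $1/2$. This follows from Lemma 1 and Section 5.3.

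### 2.1 Cox's proportional hazards model

Given a bounded covariate $Z$, a survival time has hazard $e^{\theta Z+f(u)}$. It is censored by a time $Y\le1$ that is independent of it given $Z$. Let $T$ be the observed time, and assume $P(T=1)>0$ and $\tilde I>0$.

Let $N$ be the Dirac mass at $(Z,T)$ if the failure is observed, and zero otherwise. Let $A=\delta_Z\otimes1_{u\le T}\,du$ and $\psi=\exp$. Then (M) holds, by the martingale property of the compensated counting process. With $\lambda_0=e^{f_0}$ and $M_j(u)=\mathbf E[Z^je^{\theta_0Z}1_{T\ge u}]$, we have $d\nu=M_0\lambda_0\,du$ and $\gamma=M_1/M_0$.

**Theorem 4** *Assume* (P), *with $\pi$ independent of $n$.*

1. *For any Gaussian prior such that $\gamma\in\mathbb H$, the BVM theorem holds if $f_0$ lies in its support.*
2. *Let $\pi$ be given by* (2), *with any $\alpha>0$. If $f_0\in\mathscr C^\beta$ and $\gamma\in\mathscr C^B$, with $\beta>0$, $B>1/2$ and*
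$$\beta+B>\alpha+1/2,$$
*then the BVM theorem holds.*
3. *Let $\beta>0$, $B\ge1$ and $\beta+B<\alpha+1/2$. There is a Cox model with $f_0\in\mathscr C^\beta$ and $\gamma\in\mathscr C^B$ in which, for the prior* (2), *the shift $d_n$ is not bounded in probability.*

If the censoring time has a bounded conditional density on $[0,1)$, then $\gamma$ is Lipschitz. So $B\ge1$ is the natural range. In that case part 1 shows that for $\alpha\le1/2$, which includes Brownian motion, the BVM theorem holds at *every* continuous positive baseline hazard.

For comparison, Theorem 5 of [5] needs $\beta>3/2$, $B\ge2\beta/3$ and $3/2<\alpha<4\beta/3-1/2$. Milder sufficient conditions, which overlap with part 2, are in [10, Section 12.3]. Lévy and histogram priors are treated in [13] and [16].

### 2.2 Partially linear logistic regression

One observes i.i.d. copies of $(Y,Z,X)$, with $Z$ bounded, $Y\in\{0,1\}$ and
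$$P(Y=1\mid Z,X)=\psi'(\theta Z+f(X)),\qquad\psi(t)=\log(1+e^t).$$
Assume that $\tilde I>0$ and that $\nu$ has a continuous positive density $m$. Let $c(x)$ be the conditional covariance under $\mu$ of $z$ and $\psi'(g_0)$ given $x$. Since $\psi'$ is strictly increasing, $\theta_0c\ge0$, and $c$ vanishes almost everywhere exactly when $\theta_0=0$.

**Theorem 5** *Assume* (P), *with $\pi$ given by* (2) *and $\alpha>1/4$. Let $f_0,\gamma\in\mathscr C^\beta$, with $\beta>1/2$ and $2\beta>\alpha+1/2$. Then the BVM theorem holds if and only if $\alpha>1/2$ or $\theta_0=0$. For $\alpha=1/2$, the posterior is normal with the constant shift*
$$d=\frac3{4\tilde I}\int_0^1c(x)\sqrt{m(x)}\,dx .$$
*For $\alpha<1/2$ and $\theta_0\ne0$, we have $\operatorname{sign}(\theta_0)d_n\to+\infty$ in probability.*

### 2.3 Discussion and perspectives

Undersmoothing is the usual protection against semiparametric bias. Theorem 4 shows that in Cox's model it can be pushed as far as one likes. Theorem 5 shows that in logistic regression it cannot: rough priors inflate the estimated effect, even at an infinitely smooth truth.

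Two cases are left open here. One is the boundary $\beta+B=\alpha+1/2$ in Theorem 4. The other is an explicit center when (S2) fails, for instance for $\alpha\le1/4$ in logistic regression. Theorem 2 still gives the shape and variance of the posterior in both cases.

## 3 Proof of the main results

For $q\in\mathbb H$, let $Uq$ be the measurable linear extension of $\langle q,\cdot\rangle_{\mathbb H}$. The Cameron–Martin formula [24] reads
$$\int F(f)\,d\pi(f)=\int F(f-sq)\,e^{sUq(f)-s^2\|q\|^2_{\mathbb H}/2}\,d\pi(f).\tag{3}$$

### 3.1 Proof of Theorem 1

Since $\gamma_n=K(ne_n)$, we have $U\gamma_n(f)=n\langle e_n,f\rangle$ and $\|\gamma_n\|^2_{\mathbb H}=n\langle e_n,\gamma_n\rangle$. For $q=\gamma_n$ and $s=h/\sqrt n$, the exponent in (3) is therefore
$$h\sqrt n\langle e_n,f\rangle-h^2\langle e_n,\gamma_n\rangle/2 .$$
On the other hand, (1) gives
$$\ell_n(\theta_0+s,f-s\gamma_n)-\ell_n(\theta_0,f)=-\frac{h^2}2(\tilde I+\|e_n\|^2)-h\sqrt n\langle e_n,f-f_0\rangle+hW_n(1,-\gamma_n)+\Gamma_n(h,f).$$
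When the two expressions are added, the terms linear in $f$ cancel exactly. Put $\tilde f=f+(\theta-\theta_0)\gamma_n$. The posterior law of $(h,\tilde f)$ is then proportional to
$$\mathcal M_n(dh,d\tilde f)=\frac{p(\theta)}{p(\theta_0)}\exp\{c_nh-I_nh^2/2+\Gamma_n(h,\tilde f)\}\,dh\,\Pi_{\theta_0}(d\tilde f),$$
where, by (A1),
$$I_n=\tilde I+\langle e_n,\gamma\rangle\to\tilde I,\qquad c_n=W_n(1,-\gamma_n)+b_n=\tilde I\Delta_n+b_n+o_P(1).$$

Let $V_n=\{|\theta-\theta_0|\le a_n,\ |\Gamma_n|\le a_n(1+h^2)\}$. If $a_n\to0$ slowly enough, (A2) shows that $V_n$ has posterior probability $1-o_P(1)$. By (A3) and dominated convergence in $h$, we can also arrange that $V_n^c\cap\{|h|\le T\}$ has $dh\otimes\Pi_{\theta_0}$-measure $o_P(1)$ for every $T$.

Suppose that $b_n$ is bounded, so that $c_n$ is tight. Compare $1_{V_n}\mathcal M_n$ with $e^{c_nh-\tilde Ih^2/2}dh\otimes\Pi_{\theta_0}$. On $\{|h|\le T\}$ their total variation distance is $o_P(1)$. For large $n$ both densities are at most $2e^{|c_nh|-\tilde Ih^2/4}$, which controls $\{|h|>T\}$. Normalizing proves the first assertion.

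Suppose that $b_n\to+\infty$ along a subsequence; the other sign is symmetric. With probability tending to one,
$$\mathcal M_n(V_n\cap\{|h|\le T\})\le C_Te^{Tc_n},\qquad\mathcal M_n(V_n\cap\{T+1\le h\le T+2\})\ge C_T^{-1}e^{(T+1)c_n}.$$
The ratio tends to zero, which is the second assertion. The equivalence follows by taking subsequences. □

### 3.2 Proof of Theorem 2

We first prove consistency without a rate. We then bound $-L_n''$ from both sides.

Let $D(s+t,s)=\psi(s+t)-\psi(s)-\psi'(s)t$ and $\chi(t)=t^2/(1+|t|)$. Note that $\chi(s+t)\le2\chi(s)+2\chi(t)$. Taylor's formula with integral remainder and $|\psi'''|\lesssim\psi''$ give, for all $s$ and $t$,
$$|\psi'(s+t)-\psi'(s)-\psi''(s)t|\lesssim D(s+t,s)\le\{\psi'(s+t)-\psi'(s)\}t.\tag{4}$$
For $s$ in a bounded set and all $t$, with $D=D(s+t,s)$, we also have
$$\chi(t)\lesssim D,\qquad|\psi''(s+t)-\psi''(s)|\lesssim|\psi'(s+t)-\psi'(s)|\lesssim\sqrt D+D.\tag{5}$$
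Put
$$\mathcal D_\theta=E_\theta\mathbf A_n(D(g,g_0)),\qquad\mathcal K_\theta=KL(\Pi_\theta,\pi),\qquad\bar f_\theta=E_\theta f .$$

**Lemma 2** *For every $a_n\to0$, $\sup_{|\theta-\theta_0|\le a_n}(\mathcal D_\theta+\mathcal K_\theta)=o_P(n)$.*

*Proof* Since $f_0$ is in the support, there is $\varepsilon_n\to0$ such that
$$\pi(\|f-f_0\|_\infty<\varepsilon_n)\ge e^{-n\varepsilon_n^2}.\tag{6}$$
Let $Q$ be $\pi$ conditioned on this ball, let $f_Q$ be its mean, and put $\delta=\bar f_\theta-f_Q$. We have
$$\ell_n(\theta,f)-\ell_n(\theta_0,f_0)=\xi^0(g-g_0)-\mathbf A_n(D(g,g_0)).$$
The measure $\Pi_\theta$ maximizes $Q'\mapsto\int\ell_n(\theta,\cdot)\,dQ'-KL(Q',\pi)$. Comparing with $Q$ and using (13) below,
$$\mathcal D_\theta+\mathcal K_\theta\le Cn(\varepsilon_n+|\theta-\theta_0|)^2+\xi^0(\delta),\qquad\|\delta\|_{\mathbb H}^2\lesssim\mathcal K_\theta+n\varepsilon_n^2.\tag{7}$$
All the bounds that follow are uniform over $|\theta-\theta_0|\le a_n$.

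Let $l_j$ be the eigenvalues of $K$, which are summable. By (M), the squared dual norm of $\xi^0$ relative to $(r\|\varphi\|^2+\|\varphi\|^2_{\mathbb H})^{1/2}$ has expectation
$$n\sum_j\frac{l_j}{1+rl_j}.\tag{8}$$
Taking $r=0$ and using (7) gives $\mathcal D_\theta+\mathcal K_\theta=O_P(n)$. Hence $\|\delta\|_\infty\lesssim\|\delta\|_{\mathbb H}=O_P(\sqrt n)$, and $\mathbf A_n(|\delta|)=O_P(n)$ by (5).

The quadratic form $\varphi\mapsto(\mathbf A_n-n\bar A)(\psi''(g_0)\varphi^2)$ on $\mathbb H$ is a sum of $n$ independent centered forms with bounded Hilbert–Schmidt norm. Its norm is thus $O_P(\sqrt n)$. It follows that
$$n\|\delta\|^2\lesssim\|\delta\|_\infty\mathbf A_n(|\delta|)+O_P(\sqrt n)\|\delta\|_{\mathbb H}^2=O_P(n^{3/2}).$$
So $r\|\delta\|^2+\|\delta\|^2_{\mathbb H}=O_P(n)$ for $r=\sqrt n$. For this $r$, (8) is $o(n)$ by dominated convergence. Therefore $\xi^0(\delta)=o_P(n)$, and (7) concludes the proof. □

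For $q\in\mathbb H$ put
$$F_q=\mathbf N_n(z-q)-\mathbf A_n((z-q)\psi'(g))+Uq,\qquad J(q)=\mathbf A_n((z-q)^2\psi''(g))+\|q\|^2_{\mathbb H}.$$
Apply (3) to $e^{\ell_n(\theta+s,\cdot)}$ and differentiate at $s=0$, as justified in Section 5.1. This gives
$$L_n'(\theta)=E_\theta F_q,\qquad-L_n''(\theta)=E_\theta J(q)-\operatorname{Var}_\theta F_q.\tag{9}$$

The Brascamp–Lieb inequality [3, Theorem 4.1] states that $\operatorname{Var}F\le E\langle\nabla F,(\nabla^2V)^{-1}\nabla F\rangle$ under a density on $\mathbb R^k$ proportional to $e^{-V}$ with $\nabla^2V>0$. Apply it to $F_0$ with the prior series truncated at $k$ terms. The integrand is the supremum, over $q$ in a subspace of $\mathbb H$, of
$$2\mathbf A_n(zq\psi''(g))-\mathbf A_n(q^2\psi''(g))-\|q\|^2_{\mathbb H}=J(0)-J(q).$$
It is therefore at most $J(0)-\inf_{\mathbb H}J$. This bound is continuous in $f$, because $\log\psi''$ is Lipschitz. We may thus let $k\to\infty$ by Section 5.1. With (9), we obtain
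$$E_\theta\inf_{q\in\mathbb H}J(q)\ \le\ -L_n''(\theta)\ \le\ \inf_{q\in\mathbb H}E_\theta J(q).\tag{10}$$
In particular $L_n$ is concave.

By Lemma 2 and (5), $E_\theta\mathbf A_n(|\psi''(g)-\psi''(g_0)|)=o_P(n)$ uniformly over $|\theta-\theta_0|\le a_n$. So for fixed $q$, $E_\theta J(q)/n$ tends to $\tilde I+\|q-\gamma\|^2$. By (P′), the right side of (10) is at most $n(\tilde I+o_P(1))$.

For the left side it suffices to consider $\|q\|^2_{\mathbb H}\le n\tilde I$. Let $[q]$ be $q$ truncated to $[-M,M]$. Then
$$J(q)\ge\mathbf A_n((z-[q])^2\psi''(g_0))-4M^2\mathbf A_n(|\psi''(g)-\psi''(g_0)|).$$
The functions $(z-[q])^2\psi''(g_0)$ are uniformly bounded. By (14), their sup-norm entropy at each fixed radius is $o(n)$. Hoeffding's inequality and a union bound show that the first term equals $n\mu((z-[q])^2)+o_P(n)$ uniformly in $q$. Since $\mu((z-[q])^2)\ge\tilde I$, we conclude that
$$\sup_{|\theta-\theta_0|\le a_n}|L_n''(\theta)/n+\tilde I|=o_P(1).$$

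Moreover $L_n'(\theta_0)=\xi^0(z)-E_{\theta_0}\mathbf A_n(z\{\psi'(g)-\psi'(g_0)\})=o_P(n)$. Choose $a_n$ so that $\sqrt na_n\to\infty$ and $L_n'(\theta_0)=o_P(na_n)$. With probability tending to one, $L_n$ then has a maximizer $\hat\theta_n$, and
$$\hat\theta_n-\theta_0=(1+o_P(1))L_n'(\theta_0)/(n\tilde I)=o_P(a_n).$$

The function $t\mapsto\exp\{L_n(\hat\theta_n+t/\sqrt n)-L_n(\hat\theta_n)\}$ tends to $e^{-\tilde It^2/2}$ locally uniformly, in probability. By concavity it is at most $e^{-\tilde I|t|/4}$ for all $|t|\ge1$, with probability tending to one. For fixed $\epsilon>0$, its integral against $p(\hat\theta_n+t/\sqrt n)\,dt$ over $\{|\theta-\theta_0|>\epsilon\}$ is then at most $\sqrt ne^{-\tilde I\epsilon\sqrt n/8}$. Continuity of $p$ at $\theta_0$ now gives the theorem, with $\Delta_n+d_n=\sqrt n(\hat\theta_n-\theta_0)$. □

### 3.3 Proof of Theorem 3

By (S3), $\mu_n$, $\mu$ and $\bar A$ are uniformly comparable. Hence $|k_n|\lesssim\kappa_n$, $\sigma_n^2\lesssim\kappa_n$ and $|t_n|\lesssim\sqrt n\kappa_n$. By Theorem 2 it remains to show that
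$$n^{-1/2}L_n'(\theta_0)=W_n(1,-\gamma)+s_n+t_n+o_P(1).$$
Put $\xi=\sum_i\xi_i$ and $\zeta=\sum_i\zeta_i$. Lemma 3 of Section 5.2 applies to both.

*Step 1: an exact formula.* The definitions of $f_n^\circ$ and $\gamma_n^\circ$ give, for $\varphi\in\mathbb H$,
$$\langle f_n^\circ,\varphi\rangle_{\mathbb H}=n\bar A(\varphi\{\psi'(g_0)-\psi'(g^\circ)\}),\qquad\langle\gamma_n^\circ,\varphi\rangle_{\mathbb H}=n\mu_n(v_n\varphi).\tag{11}$$
The right sides are continuous on $\mathbb B$, so they equal $Uf_n^\circ$ and $U\gamma_n^\circ$. By (3), the law of $u=f-f_n^\circ$ under $\Pi_{\theta_0}$ is proportional to
$$\exp\{\xi(u)-\mathbf A_n(D(g^\circ+u,g^\circ))\}\,d\pi(u).$$
Introduce the signed measure
$$r_u=\{\psi'(g^\circ+u)-\psi'(g^\circ)\}\mathbf A_n-nu\,\mu_n .$$
From (9) with $q=\gamma_n^\circ$, and from (11),
$$L_n'(\theta_0)=\xi(v_n)+\sqrt ns_n-E_{\theta_0}r_u(v_n).$$

The function $f_n^\circ$ minimizes $n\bar A(D(\theta_0z+f,g_0))+\|f\|^2_{\mathbb H}/2$. Therefore
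$$n\nu(\chi(f_n^\circ-f_0))+\|f_n^\circ\|_{\mathbb H}^2\lesssim n\rho_n(f_0)^2=o(n).\tag{12}$$
With (S3), this gives $\|f_n^\circ-f_0\|\to0$, and so $\mu_n\to\mu$ in total variation. Comparing $\gamma_n^\circ$ with fixed elements of $\mathbb H$ then gives $\limsup\mu(v_n^2)\le\tilde I$. This means that $\|\gamma_n^\circ-\gamma\|\to0$. Thus the variance of $\xi_1(v_n)-\xi_1^0(z-\gamma)$ tends to zero, and
$$n^{-1/2}\xi(v_n)=W_n(1,-\gamma)+o_P(1).$$
We are left to prove that $E_{\theta_0}r_u(v_n)=-\sqrt nt_n+o_P(\sqrt n)$.

*Step 2: a Gaussian reference law.* Let $\hat u(x)=\xi(k_n(x,\cdot))$, and let $G$ be a centered Gaussian process with covariance $k_n$. Put $u'=\hat u+G$. Fix the data in an event of probability arbitrarily close to one on which the bounds of Lemma 3 hold with fixed constants. For large $n$,
$$\mathbf A_n(\psi''(g^\circ)\varphi^2)+\|\varphi\|_{\mathbb H}^2\asymp\|\varphi\|_n^2,\qquad\mathbf A_n(|\varphi|)\lesssim\sqrt n\|\varphi\|_n.$$
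Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|_n$. We claim that, on an event $\Omega_n$ for $G$ of probability at least $1-n^{-40}$,
$$\|u'\|_\infty\lesssim\omega_n,\qquad\|r_{u'}\|_*\lesssim\sqrt n\,\omega_n^2 .$$

The variance of $G$ is $O(\kappa_n)$, and its canonical metric is at most that of $\pi$. The first bound follows from Dudley's bound, Gaussian concentration and Lemma 3.

For the second, write
$$r_{u'}=\{\psi'(g^\circ+u')-\psi'(g^\circ)-\psi''(g^\circ)u'\}\mathbf A_n+(\hat u+G)\psi''(g^\circ)(\mathbf A_n-n\bar A).$$
The first measure has dual norm $\lesssim\sqrt n\|u'\|_\infty^2$. By Lemma 3, the part containing $\hat u$ has dual norm $\lesssim\omega_n\sqrt{n\kappa_n}$. The part containing $G$ is a Gaussian vector in the dual space. Its second moment is the squared Hilbert–Schmidt norm in Lemma 3(c), which is $O(n\kappa_n^2)$. Gaussian concentration proves the claim.

Outside $\Omega_n$ we use the crude bound $\|r_{u'}\|_*\lesssim ne^{C\|u'\|_\infty}$. Each exponential moment of $\|u'\|_\infty$ is bounded in $n$.

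*Step 3: comparison of $u$ and $u'$.* Choose an orthonormal basis of $\mathbb H$ that is also orthogonal for $\|\cdot\|_n$. Truncate the prior and $u'$ to $k$ terms. For large $k$ the bounds of Step 2 persist, with exceptional probability at most $2n^{-40}$. The laws of $u$ and $u'$ now have the potentials
$$V(u)=\tfrac12\|u\|_{\mathbb H}^2-\xi(u)+\mathbf A_n(D(g^\circ+u,g^\circ)),\qquad V_0(u)=\tfrac12\|u\|_n^2-\xi(u).$$
The differential of $V-V_0$ at $u'$ is $r_{u'}$. Put $\delta=u-u'$ and
$$\mathcal B=\|\delta\|^2_{\mathbb H}+\mathbf A_n\big(\{\psi'(g^\circ+u)-\psi'(g^\circ+u')\}\delta\big)\ge0 .$$
By Lemma 4 there is a coupling, with expectation $E$, such that
$$E\mathcal B\le E\big[\|r_{u'}\|_*\|\delta\|_n\big]+n\omega_n^4<\infty .$$

On $\Omega_n$ the function $g^\circ+u'$ is uniformly bounded. So (4) and (5) give
$$\mathcal B\gtrsim\frac{\|\delta\|_n^2}{1+\sqrt{\kappa_n}\|\delta\|_n},\qquad\text{and hence}\qquad\|\delta\|_n\lesssim\sqrt{\mathcal B}+\sqrt{\kappa_n}\,\mathcal B .$$
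Everywhere we have $\|\delta\|_n\lesssim\sqrt n\|\delta\|_{\mathbb H}\le\sqrt{n\mathcal B}$. By the Cauchy–Schwarz inequality, the contribution of $\Omega_n^c$ is then $O(n^{-8}\sqrt{E\mathcal B})$. Since $\kappa_n\gtrsim1/n$, we obtain
$$E\mathcal B\lesssim\sqrt n\omega_n^2\sqrt{E\mathcal B}+\sqrt n\omega_n^3\,E\mathcal B+n\omega_n^4 .$$
By (S2) the middle term can be absorbed. Thus $E\mathcal B\lesssim n\omega_n^4$ and $E[\|\delta\|_n1_{\Omega_n}]\lesssim\sqrt n\omega_n^2$.

Next,
$$\begin{aligned}r_u(v_n)-r_{u'}(v_n)={}&\zeta(\delta)+\mathbf A_n\big(v_n\{\psi''(g^\circ+u')-\psi''(g^\circ)\}\delta\big)\\&+\mathbf A_n\big(v_n\{\psi'(g^\circ+u)-\psi'(g^\circ+u')-\psi''(g^\circ+u')\delta\}\big).\end{aligned}$$
The last term is $O(\mathcal B)$ by (4). The first two are $O(\sqrt n\omega_n\|\delta\|_n)$ on $\Omega_n$, and their contribution on $\Omega_n^c$ is negligible as before. The constants do not depend on $k$. Letting $k\to\infty$ by Section 5.1, we get
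$$|E_{\theta_0}r_u(v_n)-Er_{u'}(v_n)|\lesssim n\omega_n^3=o(\sqrt n).$$

*Step 4: the Gaussian expectation.* Put $w=v_n\psi'''(g^\circ)$. Taylor's formula gives
$$Er_{u'}(v_n)=\zeta(\hat u)+\tfrac12\mathbf A_n\big(w\{\hat u^2+k_n(x,x)\}\big)+O_P(n\omega_n^3).$$
Replace $\mathbf A_n$ by $n\bar A$. In the term with $\hat u^2$ this costs $O_P(\omega_nn\kappa_n)$, by Lemma 3(a) and (c). In the term with $k_n$ it costs $O_P(\sqrt n\kappa_n)$, by Chebyshev's inequality. By Lemma 3(b), $\zeta(\hat u)$ and $n\bar A(w\hat u^2)$ lie within $O_P(\sqrt{n\kappa_n})$ of their expectations. All these errors are $o_P(\sqrt n)$. Finally,
$$\mathbf E\zeta(\hat u)=n\mathbf E\iint k_n\,d\zeta_1d\xi_1,\qquad\mathbf E\hat u(x)^2+k_n(x,x)=\sigma_n^2(x).$$
Hence $Er_{u'}(v_n)=-\sqrt nt_n+o_P(\sqrt n)$. □

### 3.4 Proof of Lemma 1

Since $n\kappa_n\gtrsim1$, we have $\bar\rho_n\to0$. Let $q_1$ and $q_2$ attain $\rho_n(f_0)$ and $\rho_n(\gamma)$ within a factor two. For $\delta=f_n^\circ-q_1$, inequality (12), which does not use (S), gives
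$$\frac{\|\delta\|_\infty^2}{1+\|\delta\|_\infty}\le\kappa_n\{n\nu(\chi(\delta))+\|\delta\|_{\mathbb H}^2\}\lesssim n\kappa_n\bar\rho_n^2\to0 .$$
So $\|f_n^\circ-f_0\|_\infty\to0$, and then (12) gives $\|f_n^\circ-f_0\|\lesssim\bar\rho_n$.

Now take $\delta=\gamma_n^\circ-q_2$. By (11),
$$\|\delta\|_n^2=n\mu_n((z-q_2)\delta)-\langle q_2,\delta\rangle_{\mathbb H}.$$
We have $\mu((z-\gamma)\delta)=0$ and $|d\mu_n/d\mu-1|\lesssim|f_n^\circ-f_0|$. Hence $\|\delta\|_n\lesssim\sqrt n\bar\rho_n$, which proves the claims on $\gamma_n^\circ$. Finally, (11) and a Taylor expansion give
$$s_n=-\sqrt n\langle\gamma-q_2,f_n^\circ-f_0\rangle+n^{-1/2}\langle q_2,f_n^\circ\rangle_{\mathbb H}+O(\sqrt n\bar\rho_n^2)=O(\sqrt n\bar\rho_n^2).\qquad\square$$

## 4 Applications: proofs

Put $a=\alpha+1/2$ and $\tau_n=n^{-1/(2a)}$, so that $\sqrt n=\tau_n^{-a}$. We use the properties of the prior (2) listed in Section 5.3.

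### 4.1 Proof of Theorem 4

Let $S_j(u)=n^{-1}\sum_iZ_i^je^{\theta_0Z_i}1_{T_i\ge u}$. By Donsker's theorem, $\|S_j-M_j\|_\infty=O_P(n^{-1/2})$. In particular we may assume that $S_0$ is bounded away from zero. Write $\bar\lambda=E_{\theta_0}e^f$, and drop the index $\theta_0$ from $\bar f$, $\mathcal D$ and $\mathcal K$. By (4) and (5),
$$\|\bar\lambda-\lambda_0\|_1\lesssim\sqrt{\mathcal D/n}+\mathcal D/n,\qquad\|\bar\lambda-\lambda_0-\lambda_0(\bar f-f_0)\|_1\lesssim\mathcal D/n .$$
For a bounded function $\varphi$ of time, define
$$\mathcal L_n(\varphi)=n^{-1/2}\{\mathbf N_n(\varphi)-E_{\theta_0}\mathbf A_n(\varphi e^g)\}=n^{-1/2}\xi^0(\varphi)-\sqrt n\int\varphi S_0(\bar\lambda-\lambda_0).$$
Then
$$n^{-1/2}L_n'(\theta_0)=W_n(1,-\gamma)+\mathcal L_n(\gamma)-\sqrt n\int(S_1-\gamma S_0)(\bar\lambda-\lambda_0).$$
Since $M_1=\gamma M_0$, Lemma 2 shows that the last term is $o_P(1)$. By Theorem 2, the BVM theorem holds if and only if $\mathcal L_n(\gamma)=o_P(1)$. Likewise, $d_n$ is tight if and only if $\mathcal L_n(\gamma)$ is tight.

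*Part 1.* Comparing (9) at $q$ and at $0$ gives $\mathcal L_n(q)=n^{-1/2}E_{\theta_0}Uq$ for $q\in\mathbb H$. By (13),
$$|\mathcal L_n(q)|\le\|q\|_{\mathbb H}\sqrt{2\mathcal K/n}.$$
Take $q=\gamma$ and apply Lemma 2.

*Part 2.* Let $\varepsilon_n=\tau_n^{\alpha\wedge\beta}\log n$. It satisfies (6), and $\kappa_n\lesssim\varepsilon_n^2$. We first show that
$$\mathcal D+\mathcal K=O_P(n\varepsilon_n^2).$$
Let $y$ represent $\xi^0$ for the inner product $n\langle\cdot,\cdot\rangle+\langle\cdot,\cdot\rangle_{\mathbb H}$. By Lemma 3(a), its squared norm is $O_P(n\kappa_n)$ and $\|y\|_\infty=o_P(1)$. When $|y|\le\epsilon$ we have $|y\delta|\le2\epsilon\chi(\delta)+y^2/\epsilon$. So, for $\delta$ as in (7),
$$\xi^0(\delta)\le2\epsilon\{n\nu(\chi(\delta))+\|\delta\|_{\mathbb H}^2\}+O_P(n\kappa_n)/\epsilon .$$
The expression in braces is $\lesssim\mathcal D+\mathcal K+n\varepsilon_n^2$, by (5), (7), Jensen's inequality and the lower bound on $S_0$. Taking $\epsilon$ small and inserting this in (7) proves the claim.

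Now let $q$ attain $\rho_n(\gamma)$ within a factor two, and split $\gamma=q+(\gamma-q)$. This gives
$$\mathcal L_n(\gamma)=O_P\big(\rho_n(\gamma)+\sqrt n\rho_n(\gamma)\varepsilon_n\big).$$
The right side tends to zero if $(B\wedge a)+(\alpha\wedge\beta)>a$. That inequality follows from $B>1/2$, $\beta>0$ and $\beta+B>a$.

*Part 3.* Take $\theta_0=0$, $Z$ uniform on $[-1,1]$, and
$$f_0(u)=\sum_{j\ge1}j^{-2}2^{-j\beta}\sin(2^ju)\in\mathscr C^\beta .$$
Let $\mathscr E=\{\gamma\in\mathscr C^B:\gamma(0)=0\}$. Since $B\ge1$, every sufficiently small $\gamma\in\mathscr E$ defines a censoring law by
$$P(Y\ge u\mid Z=z)=e^{-u}(1+3z\gamma(u)),\qquad0\le u\le1 .$$
In this model $\tilde I>0$ and the least favorable direction is $\gamma$.

The functional $\mathcal L_n$ depends only on the observed times and the failure indicators. Their law does not depend on $\gamma$. We may thus regard $(\mathcal L_n)$ as a single sequence of continuous linear maps from $\mathscr E$ to the space of random variables with convergence in probability. Suppose that $\mathcal L_n(\gamma)$ were tight for all small $\gamma$. By the Banach–Steinhaus theorem [19, Theorems 2.4 and 2.6], the family $\{\mathcal L_n(\varphi):n\ge1,\ \|\varphi\|_{\mathscr E}\le1\}$ would then be tight. We show that it is not.

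Here $\beta<\alpha$, so $\varepsilon_n=\tau_n^\beta\log n$. Fix a small $\epsilon>0$ and choose $j$ so that $r=2^j\asymp\tau_n^{-1-\epsilon}$. Let $\eta$ be smooth and compactly supported in $(0,1)$, with integral $2$. Let $w_r$ be a mollification of $1/(M_0\lambda_0)$ at scale $1/r$, and put $\varphi_n(u)=\eta(u)\sin(ru)w_r(u)$. Then
$$\|\varphi_n\|_\infty\lesssim1,\qquad\|\varphi_n\|_{\mathscr E}\lesssim r^B,\qquad\|w_rM_0\lambda_0-1\|_\infty\lesssim r^{-(\beta\wedge1)}.$$
The bound on $\mathcal D+\mathcal K$ from part 2 did not use $B$. It gives $\|\bar f-f_0\|_1=O_P(\varepsilon_n)$ and $\|\bar f\|_{\mathbb H}=O_P(\sqrt n\varepsilon_n)$. Therefore
$$n^{-1/2}\mathcal L_n(\varphi_n)=\int\eta(u)\sin(ru)(f_0-\bar f)(u)\,du+O_P\big(\varepsilon_nr^{-(\beta\wedge1)}+\varepsilon_n^2+n^{-1/2}\big).$$
By lacunarity, $f_0$ contributes $(1+o(1))j^{-2}r^{-\beta}$ to the integral. By the Sobolev embedding of $\mathbb H$, the contribution of $\bar f$ is
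$$O(r^{-a}\|\bar f\|_{\mathbb H})=O_P\big(r^{-\beta}\tau_n^{\epsilon(a-\beta)}\log n\big).$$
This term is $o_P(j^{-2}r^{-\beta})$, and for small $\epsilon$ so are the other three errors. Hence, with probability tending to one,
$$\mathcal L_n(\varphi_n)/\|\varphi_n\|_{\mathscr E}\gtrsim j^{-2}\tau_n^{(1+\epsilon)(\beta+B)-a}.$$
For small $\epsilon$ the right side tends to infinity, which is the required contradiction. □

### 4.2 Proof of Theorem 5

Since $\kappa_n\lesssim\tau_n^{2\alpha}$, condition (S2) holds for $\alpha>1/4$. The assumptions on $\beta$ give $n\kappa_n\bar\rho_n^2\to0$ and $\sqrt n\bar\rho_n^2\to0$. By Lemma 1, Theorem 3 applies and $s_n\to0$.

The residual $Y-\psi'(g_0)$ is centered given $(Z,X)$. So the double integral in $t_n$ has expectation $O(\kappa_n\bar\rho_n)$. Replacing $v_n\psi'''(g^\circ)$ by $(z-\gamma)\psi'''(g_0)$ causes an error of the same order, and $\sqrt n\kappa_n\bar\rho_n\to0$. Since $\psi'''=\psi''(1-2\psi')$, we obtain
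$$t_n=\sqrt n\int_0^1c(x)\sigma_n^2(x)m(x)\,dx+o(1).$$
This tends to zero if $\alpha>1/2$ or $\theta_0=0$. If $\alpha<1/2$ and $\theta_0\ne0$, the lower bound on $k_n(x,x)$ in Section 5.3 gives $\operatorname{sign}(\theta_0)t_n\gtrsim\tau_n^{\alpha-1/2}\to\infty$.

Let $\alpha=1/2$. Then
$$\|\varphi\|^2_{\mathbb H}=\varphi(0)^2+\int_0^1\varphi'^2-\tfrac12(\varphi(1)-\varphi(0))^2 .$$
Fix $x\in(0,1)$, and put $r=\sqrt{nm(x)}$ and $\phi_n(y)=e^{-r|y-x|}/(2r)$. Let $m_n$ be the density of the $x$-marginal of $\mu_n$. By Lemma 1, $m_n\to m$ uniformly. Integration by parts gives, for $\varphi\in\mathbb H$,
$$\langle\phi_n,\varphi\rangle_n=\varphi(x)+n\int(m_n(y)-m(x))\phi_n(y)\varphi(y)\,dy+O(e^{-r(x\wedge(1-x))})\|\varphi\|_\infty .$$
By continuity of $m$, it follows that $\|k_n(x,\cdot)-\phi_n\|_n=o(n^{-1/4})$. Consequently,
$$k_n(x,x)\sim\frac1{2r},\qquad n\mathbf E\,\xi_1(k_n(x,\cdot))^2\sim n\|\phi_n\|^2\sim\frac1{4r}.$$
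Thus $\sqrt n\sigma_n^2(x)\to3/(4\sqrt{m(x)})$. Since $\sqrt n\sigma_n^2$ is uniformly bounded, $t_n\to\frac34\int c\sqrt m$. □

## 5 Appendix: tools for Gaussian measures

### 5.1 Series, means and entropy

For an orthonormal basis $(\varphi_j)$ of $\mathbb H$, the series $\sum G_j\varphi_j$ converges almost surely in $\mathbb B$ and has law $\pi$ [24]. By Lévy's inequality and Fernique's theorem, the supremum of the norms of its partial sums has all exponential moments. Under (M), for fixed data, $e^{\ell_n}$ and $\psi^{(j)}(g)$ for $j\le3$ grow at most exponentially in $\|f\|_\infty$. Dominated convergence therefore justifies (9). It also shows that, as the truncation is removed, posterior expectations of continuous functionals of exponential growth converge.

Let $Q$ be a probability measure on $\mathbb B$ with mean $f_Q$. The entropy inequality gives $sQ(Uq)\le KL(Q,\pi)+s^2\|q\|_{\mathbb H}^2/2$ for all $s$. Optimize over $s$, and then let $q$ range over finite combinations of sections of the covariance kernel. This yields
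$$|Q(Uq)|\le\|q\|_{\mathbb H}\sqrt{2KL(Q,\pi)},\qquad\|f_Q\|_{\mathbb H}^2\le2KL(Q,\pi).\tag{13}$$

For fixed $C,\epsilon>0$, the covering numbers of balls of $\mathbb H$ satisfy
$$\log N\big(\epsilon,\{\|q\|_{\mathbb H}\le C\sqrt n\},\|\cdot\|_\infty\big)=o(n).\tag{14}$$
This is the argument of [14]. If $q_1,\dots,q_N$ are $\epsilon$-separated and $t>0$, the open balls of radius $t\epsilon/2$ around the $tq_j$ are disjoint. Each has mass at least $e^{-t^2C^2n/2}\pi(\|f\|_\infty<t\epsilon/2)$. So $\log N\le t^2C^2n/2+O(1)$, and $t$ is arbitrary.

### 5.2 Concentration and coupling

**Lemma 3** *Assume* (M), (S1) *and $\omega_n\to0$. Let $\|\varphi\|_n^2=n\bar A(w_n\varphi^2)+\|\varphi\|^2_{\mathbb H}$, with deterministic weights $w_n\asymp1$. Let $\xi_i$ be i.i.d. centered measures with uniformly bounded variation and $\mathbf E\xi_1(\varphi)^2\lesssim\|\varphi\|^2$. Let $\hat u$ represent $\sum_i\xi_i$ for $\langle\cdot,\cdot\rangle_n$.*

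(a) *$\|\hat u\|_n^2=O_P(n\kappa_n)$ and $\|\hat u\|_\infty=O_P(\omega_n)$.*

(b) *Let $\hat u'$ come from a second such sequence, the pairs being i.i.d. For deterministic operators $\mathcal T$ of bounded norm, $\operatorname{Var}\langle\hat u,\mathcal T\hat u'\rangle_n\lesssim n\kappa_n$.*

(c) *For deterministic, uniformly bounded $w$, the form $(\mathbf A_n-n\bar A)(w\varphi\varphi')$ has operator norm $O_P(\omega_n)$ and squared Hilbert–Schmidt norm $O_P(n\kappa_n^2)$, relative to $\|\cdot\|_n$.*

*Proof* The representers $y_i$ of the $\xi_i$ satisfy $\|y_i\|_n^2\lesssim\kappa_n$ and $\mathbf E\langle y_i,\varphi\rangle_n^2\lesssim\|\varphi\|_n^2/n$. This gives the first bound in (a).

The variable $\hat u(x)$ is a sum of independent centered terms bounded by $C\kappa_n$, with total variance $O(\kappa_n)$. Apply Bernstein's inequality on an $n^{-2}$-net for the canonical metric. For that metric $\hat u$ is Lipschitz with constant $\|\hat u\|_{\mathbb H}\lesssim n\sqrt{\kappa_n}$. This proves (a).

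In (b), the diagonal sum has variance $O(n\kappa_n^2)$. The off-diagonal sum has variance at most $2n^2\mathbf E\langle y_1,\mathcal Ty_2'\rangle_n^2\lesssim n\kappa_n$.

For (c), let $J_i$ be the inclusion of $(\mathbb H,\|\cdot\|_n)$ in $L^2(A_i)$. Its squared Hilbert–Schmidt norm is $O(\kappa_n)$. The form is represented by $\sum X_i$, where $X_i$ is $J_i^*wJ_i$ minus its mean. Hence $\|X_i\|_{HS}\lesssim\kappa_n$, which gives the Hilbert–Schmidt bound. Also
$$\sum_i\mathbf EX_i^2\preceq C\kappa_n\,n\,\mathbf EJ_1^*J_1,$$
and the right side has norm $O(\kappa_n)$ and trace $O(n\kappa_n^2)$.

We now use the matrix Bernstein inequality [23, Theorem 7.7.1]. For independent centered symmetric matrices with $\|X_i\|\le L$ and $\sum\mathbf EX_i^2\preceq\Sigma$, and for $t\ge\|\Sigma\|^{1/2}+L/3$,
$$P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le8\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+Lt/3}\Big).$$
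Apply it to finite-dimensional compressions with $t=C\omega_n$, after adding a rank-one term to $\Sigma$ so that $\|\Sigma\|\asymp\kappa_n$. The bound does not depend on the dimension, and (c) follows. □

**Lemma 4** *Let $V,V_0$ be strongly convex $C^2$ functions on $\mathbb R^k$ whose gradients grow at most exponentially. For every $\epsilon>0$, the laws proportional to $e^{-V}$ and $e^{-V_0}$ have a coupling $(u,u')$ such that*
$$E\langle\nabla V(u)-\nabla V_0(u'),u-u'\rangle\le\epsilon .$$

*Proof* Run the two stationary Langevin diffusions with the same Brownian motion. Then
$$\frac{d}{dt}\frac{|u_t-u_t'|^2}2=-\langle\nabla V(u_t)-\nabla V_0(u'_t),u_t-u_t'\rangle .$$
The right side is integrable, because both laws have Gaussian tails. The law of $(u_t,u_t')$ at a uniform time in $[0,T]$ is a coupling. For it, the expectation in the statement is at most $E|u_0-u_0'|^2/(2T)$. Take $T$ large. □

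### 5.3 Riemann–Liouville priors

Suppose that $\nu$ has a density bounded above and away from zero. For the prior (2), $\mathbb H$ consists of the sums of a polynomial of degree at most $\lceil\alpha\rceil$ and a fractional integral $I^a\phi$ with $\phi\in L^2[0,1]$, under the natural quotient norm [4, 24].

On $[0,1]$, $I^a$ is a convolution with a compactly supported kernel whose Fourier transform is $O((1+|t|)^{-a})$. Hence $\mathbb H$ embeds continuously in the Sobolev space $H^a(0,1)$. This gives the covering condition in (S1). With the interpolation inequality $\|\varphi\|_\infty^2\lesssim\tau_n^{-1}\|\varphi\|_2^2+\tau_n^{2\alpha}\|\varphi\|_{H^a}^2$, it also gives
$$\kappa_n\lesssim\tau_n^{2\alpha}.$$
Conversely, under (S3), a smooth bump of height one and width $\tau_n$ inside $(0,1)$ has $\|\varphi\|_n^2\lesssim\tau_n^{-2\alpha}$ by scaling. So $k_n(x,x)\gtrsim\tau_n^{2\alpha}$ on $[\tau_n,1-\tau_n]$.

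For $s>a$, the space $\mathscr C^s$ embeds continuously in $\mathbb H$. To see this, subtract the Taylor polynomial of degree $\lfloor a\rfloor$ at zero. Then use the fact that a Hölder function vanishing at zero is the fractional integral, of any smaller order, of a continuous function [21, Lemma 13.1]. In particular the prior has full support. Mollifying at scale $\tau_n$ gives, for $\varphi\in\mathscr C^B$ and every $\epsilon>0$,
$$\rho_n(\varphi)\lesssim\tau_n^{(B\wedge a)-\epsilon}.$$
Finally, for $f_0\in\mathscr C^\beta$ and large $n$, inequality (6) holds with $\varepsilon_n=\tau_n^{\alpha\wedge\beta}\log n$. This follows from [4, Theorem 4], restated as Lemma 16 in [5].

## References

1. Arellano M, Bonhomme S (2009) Robust priors in nonlinear panel data models. Econometrica 77:489–536
2. Bickel PJ, Kleijn BJK (2012) The semiparametric Bernstein–von Mises theorem. Ann Statist 40:206–237
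3. Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J Funct Anal 22:366–389
4. Castillo I (2008) Lower bounds for posterior rates with Gaussian process priors. Electron J Stat 2:1281–1299
5. Castillo I (2012) A semiparametric Bernstein–von Mises theorem for Gaussian process priors. Probab Theory Related Fields 152:53–99
6. Castillo I (2012) Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. Sankhyā A 74:194–221
7. Castillo I, Rousseau J (2015) A Bernstein–von Mises theorem for smooth functionals in semiparametric models. Ann Statist 43:2353–2383
8. Cheng G, Shang Z (2015) Joint asymptotics for semi-nonparametric regression models with partially linear structure. Ann Statist 43:1351–1390
9. Franssen S, Nguyen J, van der Vaart A (2024) Bernstein–von Mises for semiparametric mixtures. arXiv:2412.00219
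10. Ghosal S, van der Vaart A (2017) Fundamentals of nonparametric Bayesian inference. Cambridge University Press
11. Huggins JH, Zou J (2017) Quantifying the accuracy of approximate diffusions and Markov chains. Proc AISTATS
12. Katsevich A (2023) Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899
13. Kim Y (2006) The Bernstein–von Mises theorem for the proportional hazard model. Ann Statist 34:1678–1700
14. Kuelbs J, Li WV (1993) Metric entropy and the small ball problem for Gaussian measures. J Funct Anal 116:133–157
15. Magra A, van der Vaart A (2026) Efficient Bayesian inference in strictly semi-parametric linear inverse problems. arXiv:2602.00901
16. Ning B, Castillo I (2024) Bayesian multiscale analysis of the Cox model. Bernoulli 30(2)
17. Panov M, Spokoiny V (2015) Finite sample Bernstein–von Mises theorem for semiparametric problems. Bayesian Anal 10:665–710
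18. Rosa P (2026) Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939
19. Rudin W (1991) Functional analysis, 2nd edn. McGraw-Hill
20. Sáenz M, Sur P (2026) Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091
21. Samko SG, Kilbas AA, Marichev OI (1993) Fractional integrals and derivatives. Gordon and Breach
22. Spokoiny V (2023) Mixed Laplace approximation for marginal posterior and Bayesian inference in error-in-operator model. arXiv:2305.09336
23. Tropp JA (2015) An introduction to matrix concentration inequalities. Found Trends Mach Learn 8:1–230
24. van der Vaart AW, van Zanten H (2008) Reproducing kernel Hilbert spaces of Gaussian priors. IMS Collections 3:200–222
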